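# Truncating Planar Geometric Noise Can Make Distribution Reconstruction Exponentially Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** ElSalamouny and Palamidessi proved that the geometric mechanism on the line, truncated or not, has a unique maximum likelihood estimator (MLE) on the reported values. We study how far this extends to the plane, where truncation sends a noisy location to the nearest admissible cell. On rectangles, we prove that the truncated planar geometric mechanism is always invertible, and that the MLE needs polynomially many reports. On general domains both conclusions fail. We give five cells on which the mechanism is singular for some privacy level $\epsilon$. Our main result needs no special choice of $\epsilon$: for every sufficiently small $\epsilon$, there are arbitrarily large scattered domains of $k$ cells on which every estimator needs $2^{\Omega(k)}$ reports to reach worst-case expected total variation error $1/4$. Without truncation, $O(k/\epsilon^6)$ reports suffice on the same domains.

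## I. Introduction

In the local model of privacy, a collector receives only randomized versions of the users' data, and tries to recover the distribution of the originals. The two standard methods are the iterative Bayesian update (IBU) [3], which converges to an MLE, and matrix inversion (INV) [4]. Both can succeed only if different input distributions induce different output distributions.

ElSalamouny and Palamidessi [1] drew attention to this requirement. They showed that the MLE on the reported values is unique for the linear geometric mechanism, and that it stays unique after truncation [1, Section VIII]. Their location experiments use the *truncated planar* geometric mechanism, which they define on any finite set of cells. Their uniqueness results do not cover it.

Their later paper [2] proves that the IBU is consistent for several mechanisms. The planar one among them is a taxicab mechanism, whose two coordinates are independent. To our knowledge, invertibility has remained unsettled for the truncated planar geometric and Laplace mechanisms, even on the $24\times16$ grid of [1].

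One might expect truncation to be harmless. The kernel $e^{-\epsilon|x-z|}$ is positive definite, and truncation leaves one output for every input. We show that the answer depends on the shape of the domain. Our lower bounds hold for all estimators, so no modification of the IBU avoids them.

### A. Contributions

- On every rectangle and for every $\epsilon$, both truncated planar mechanisms are invertible, and the MLE needs polynomially many reports (Theorem 1 and Corollary 1).
- On five explicit cells, the truncated planar geometric mechanism is singular for some $\epsilon$. The planar analogue of the uniqueness result of [1] is therefore false (Theorem 2).
- If each cell of an $m\times m$ grid is kept independently with probability $m^{-\gamma}$, where $0<\gamma<2/5$, then with probability tending to one the resulting mechanism is singular for some $\epsilon$ (Theorem 3).
- For every sufficiently small $\epsilon$, on suitable scattered domains, truncation raises the number of reports needed from at most linear to at least exponential in the number of cells (Theorem 4).

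### B. Structure of the paper

Section II fixes the notation, and Section III treats rectangles. Section IV gives the singular domains, and Section V the exponential lower bound. Sections VI and VII discuss related work and open questions. All proofs are in the appendix.

## II. Preliminaries

### A. Truncated planar mechanisms

Let $|\cdot|$ be the Euclidean norm, and let $\xi$ be a random vector with density proportional to $e^{-\epsilon|z|}$ with respect to a measure $\nu$. The noise is *geometric* [6] if $\nu$ is the counting measure on $\mathbb Z^2$, and *Laplace* [5] if $\nu$ is the Lebesgue measure. The side of a cell is the unit of length.

A *domain* is a finite nonempty set $\mathcal X\subset\mathbb R^2$, contained in $\mathbb Z^2$ in the geometric case.

**Definition 1.** On input $x\in\mathcal X$, the truncated mechanism reports the point of $\mathcal X$ nearest to $x+\xi$, breaking ties uniformly. Its stochastic matrix is $A=A_{\mathcal X}(\epsilon)$, with inputs on the rows.

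The report $y$ is at least as close to $x+\xi$ as $x$ is. Hence

$$|y-x|\le 2|\xi|. \tag{1}$$

Distributions are row vectors. We write $\|v\|$ for the $\ell_1$ norm of a row vector, and $\|M\|$ for the largest absolute row sum of a matrix. The total variation distance is $\mathrm{TV}(\theta,\theta')=\|\theta-\theta'\|/2$.

### B. Estimation

The collector observes $n$ independent reports with law $\theta A$ and empirical distribution $q$. An MLE is a distribution $\hat\theta$ minimizing $D_{KL}(q\,\|\,\hat\theta A)$. The best worst-case error of any estimator is

$$\mathcal R_n(A)=\inf_{\tilde\theta}\ \sup_\theta\ \mathbf E\,\mathrm{TV}(\tilde\theta,\theta).$$

**Lemma 1.** *The following hold for both mechanisms on every domain.*

1. *$\det A(\epsilon)$ is analytic for $\epsilon>0$ and tends to $1$ as $\epsilon\to\infty$.*
2. *A nonzero $v$ with $vA=0$ has sum zero and at least four nonzero entries.*
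3. *If $\theta,\theta'$ have disjoint supports, then $\mathcal R_n(A)\ge\frac12\big(1-n\,\mathrm{TV}(\theta A,\theta'A)\big)$.*

## III. Rectangular domains

**Theorem 1 (Rectangles).** *For both mechanisms and every $\epsilon>0$, there is $\mu=\mu(\epsilon)\in(0,1]$ with the following property. On every rectangle $\{0,\dots,a\}\times\{0,\dots,b\}$, with $k$ cells, the eigenvalues of $A$ are real and lie in $[\mu,1]$, and*

$$\|A^{-1}\|\le 29k^2/\mu^2 .$$

*For geometric noise and $\epsilon\le1$, we have $\mu\ge c\epsilon^3$ for an absolute constant $c>0$.*

**Corollary 1.** *On a rectangle, every MLE satisfies*

$$\mathbf E\,\mathrm{TV}(\hat\theta,\theta)\le \frac{44\,k^{5/2}}{\mu^2\sqrt n},$$

*and the MLE is unique once every cell has been reported.*

In particular, under the planar geometric mechanism on the grid of [1], INV is well defined and the IBU is consistent at every privacy level. The same constant $\mu$ controls arbitrary domains if truncation is omitted.

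**Proposition 1 (No truncation).** *Let $\mathcal X$ be any set of $k$ cells. If users report $x+\xi$ itself, with geometric noise, then some estimator has expected TV error at most $\sqrt{k/n}/\mu$ for every $\theta$.*

## IV. Revisiting uniqueness in the plane

### A. The MLE may not be unique

For $4\le t\le5$, consider the convex pentagon

$$P_t=\{(0,0),\ (3,1),\ (t,2),\ (-t,2),\ (-3,1)\}.$$

Under strong noise, the probability of each report is, to second order, a combination of the functions $1,\ x_1,\ x_2,\ x_1^2-x_2^2,\ x_1x_2$ of the input. These functions are linearly dependent on $P_t$ when $t^2=20$, because the five points then lie on the hyperbola $x_1^2-x_2^2=8x_2$. Crossing this value reverses the sign of the determinant.

**Lemma 2.**

1. *For Laplace noise and fixed $t\in[4,5]$ with $t^2\ne20$, $\det A_{P_t}(\epsilon)$ has the sign of $20-t^2$ for all sufficiently small $\epsilon$.*
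2. *For Laplace noise there is $\bar\epsilon>0$ such that $A_{P_t}(\epsilon)$ has rank at least $4$ for all $t\in[4,5]$ and $\epsilon<\bar\epsilon$.*
3. *For geometric noise and every fixed integer $a\ge1$, $\det A_{aP_5}(\epsilon)<0$ for all sufficiently small $\epsilon$.*

**Theorem 2 (Five cells).** *The truncated planar geometric mechanism on*

$$P_5=\{(0,0),(\pm3,1),(\pm5,2)\}$$

*is singular for some $\epsilon>0$. For every $\epsilon>0$, the truncated planar Laplace mechanism is singular on some dilate of $P_5$.*

*In both cases $\mathcal R_n(A)\ge1/2$ for all $n$. Moreover, if $\theta$ has full support, then almost surely, for all large $n$, all five points are reported and there are infinitely many MLEs.*

### B. Sparse random domains are singular for some privacy level

The same failure occurs on most sparse subsets of a large grid.

**Theorem 3 (Random domains).** *Fix $0<\gamma<2/5$. Form $\mathcal X$ by keeping each cell of an $m\times m$ grid independently with probability $m^{-\gamma}$. With probability tending to $1$ as $m\to\infty$, the truncated planar geometric mechanism on $\mathcal X$ is singular for some $\epsilon>0$.*

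## V. An exponential lower bound

There are only countably many finite sets of cells. By Lemma 1, all but countably many values of $\epsilon$ therefore make the geometric mechanism invertible on *every* domain. It may seem that perturbing $\epsilon$ removes the difficulty. Our main result shows that it does not.

**Theorem 4 (Exponential lower bound).** *There are absolute constants $\epsilon_0,C>0$ and $\lambda>1$ with the following property. For every $0<\epsilon<\epsilon_0$ and every $N\ge3$, there is a set of $5N$ cells, of diameter at most $CN/\epsilon$, on which the truncated planar geometric mechanism satisfies*

$$\mathcal R_n(A)\ \ge\ \tfrac12\big(1-Cn\lambda^{-N}\big)\qquad\text{for all }n.$$

*For Laplace noise, the same holds for every $\epsilon>0$ on a set of $5N$ points of $\mathbb R^2$.*

Error $1/4$ thus requires $n\ge\lambda^N/(2C)$. On the same cells, Proposition 1 gives error $1/4$ from $O(N/\epsilon^6)$ untruncated reports.

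The domain is a chain of distant pentagons, which we call *islands*. Each island is almost singular, and the islands are oriented so that they interact more strongly in one direction than in the other. A perturbation of the distribution on one island can then be masked by exponentially decreasing perturbations on the following ones. This effect survives small changes of the matrix, including those caused by rounding to the grid.

### A. Choosing the island

We first work with Laplace noise and $\epsilon=1$. Let $B(\tau)$ be the matrix of the domain $\tau P_t$. By scaling, $B(\tau)=A_{P_t}(\tau)$.

**Lemma 3.** *There are $t\in[4,5]$ and $\tau_*>0$ such that $B(\tau_*)$ has rank $4$ and $\det B$ changes sign at $\tau_*$.*

*Let $v,w$ be nonzero vectors with $vB(\tau_*)=0$ and $B(\tau_*)w=0$. There is a unit vector $u$ such that $u\cdot x$ has a unique maximizer $x^+$ and a unique minimizer $x^-$ on $\tau_*P_t$, and $|h_-|>|h_+|$. Here the column vectors $g^\pm$ and the numbers $h_\pm$ are defined by*

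$$\bar x=\frac{x^++x^-}2,\qquad g^\pm_x=e^{\pm u\cdot(x-\bar x)},\qquad h_\pm=(vg^\pm)\,w_{x^\mp}.$$

### B. Interaction between islands

Consider the domain $\bigcup_{j=1}^N(\tau P_t+jLu)$, and split its matrix into $5\times5$ blocks $A_{ij}$. Let $\mathbf e_\pm$ be the coordinate row vectors of $x^\pm$, and put $p=\Pr(\xi_1>L/2)$.

**Lemma 4.** *As $L\to\infty$ and $\tau\to\tau_*$, uniformly in $N$ and in the indices,*

$$A_{j,j\pm1}=p\,g^\pm\mathbf e_\mp+o(p),\qquad \sum_{j:\,|i-j|\ge2}2^{|i-j|}\|A_{ij}\|=o(p),$$

$$A_{jj}=B(\tau)-p\,(g^+\mathbf e_++g^-\mathbf e_-)+o(p)\quad(1<j<N).$$

*The blocks $A_{11}$ and $A_{NN}$ equal $B(\tau)+O(p)$.*

## VI. Related work

Nearest-point truncation of planar Laplace noise goes back to Andrés et al. [5], and the planar geometric mechanism appears in [6]. The closest works to ours are [1] and [2]. The latter proves consistency for $k$-RR, RAPPOR, and the linear geometric and taxicab mechanisms. Its lower bounds for the last two concern INV, whereas ours apply to all estimators. Biswas and Palamidessi [7] prove invertibility for a different geo-indistinguishable mechanism, obtained from the Blahut–Arimoto algorithm.

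Several of our tools are classical. Positive definiteness of the untruncated kernel through Gaussian mixtures is due to Schoenberg [8], and Proposition 1 is a routine consequence. The differencing in Theorem 1 is a two-dimensional form of the duality between reflecting and absorbing barriers [9]. Lemma 1(3) is Le Cam's two-point bound.

Sign changes of determinants are a familiar obstruction to interpolation in the plane [10], and unsymmetric collocation with radial kernels is known to be singular in some cases [11]. Theorem 4 draws on the fact that non-symmetric Toeplitz matrices can have exponentially small singular values that persist under structured perturbation [12]. Our contribution there is to realize this behaviour with isotropic noise and nearest-point truncation.

## VII. Conclusion

The invertibility that underlies the one-dimensional results of [1] extends to rectangles, but not to general planar domains. On those domains truncation can destroy identifiability, and it can cost exponentially many reports even where identifiability holds. A collector can avoid both problems by truncating to a bounding rectangle.

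Our hard domains are scattered, and we have not computed the singular values of $\epsilon$ or the constants of Theorem 4. We leave open whether a connected set of cells can be singular. We also leave open whether four points suffice; Lemma 1(2) rules out three.

## Appendix: Proofs

Let $\chi_y(z)$ be the probability that $z$ is remapped to $y$. Up to a positive factor depending only on $\epsilon$, the entry $A_{xy}$ equals

$$F_y(x)=\int\chi_y(z)\,e^{-\epsilon|z-x|}\,d\nu(z).$$

### A. Preliminaries

**Proof of Lemma 1.** (1) The integrals $F_y(x)$ and the normalizing integral converge locally uniformly for $\operatorname{Re}\epsilon>0$, which gives analyticity. As $\epsilon\to\infty$, the noise tends to zero in probability, so $A\to I$.

(2) Since $A$ is stochastic, $v$ has sum zero. If $\chi_y(z)>0$ and $x\ne y$, then $|z-y|\le|z-x|$, strictly at and near $z=y$. Thus $A_{yy}>A_{xy}$, and no row is a convex combination of the others. Hence $v$ has at least two positive and two negative entries.

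(3) Every estimate satisfies $\mathrm{TV}(\tilde\theta,\theta)+\mathrm{TV}(\tilde\theta,\theta')\ge1$. Integrate this inequality against the minimum of the two laws of the sample, whose mass is at least $1-n\,\mathrm{TV}(\theta A,\theta'A)$. ∎

### B. Rectangles

**Proof of Theorem 1.** Let $\kappa$ be the law of $\xi$ on $\mathbb Z^2$, after rounding both coordinates in the Laplace case. On a rectangle, the mechanism adds noise with law $\kappa$ and applies the map $\Pi$ that clamps each coordinate to its range.

*The Fourier series of $\kappa$ is positive.* We have

$$e^{-\epsilon|z|}=\frac{\epsilon}{2\sqrt\pi}\int_0^\infty e^{-s|z|^2}s^{-3/2}e^{-\epsilon^2/(4s)}\,ds .$$

So $\kappa$ is a mixture of products of two discrete Gaussians, or of two rounded Gaussians. By Poisson summation, the Fourier series of a discrete Gaussian is a positive multiple of $\sum_l e^{-(\omega+2\pi l)^2/(4s)}>0$.

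For a rounded Gaussian the series is even and equals $1$ at $0$. For $0<\omega\le\pi$, it is a positive multiple of

$$\sin(\omega/2)\sum_{l\ge0}(-1)^l\big[G(\omega+2\pi l)+G(2\pi-\omega+2\pi l)\big],\qquad G(r)=\frac{e^{-r^2/(4s)}}r .$$

This is positive because $G$ decreases. Therefore $\mu=\min\hat\kappa>0$.

For geometric noise, Poisson summation in the plane gives

$$\hat\kappa(\omega)=\frac{\sum_{l\in\mathbb Z^2}(\epsilon^2+|\omega+2\pi l|^2)^{-3/2}}{\sum_{l\in\mathbb Z^2}(\epsilon^2+|2\pi l|^2)^{-3/2}} .$$

For $\epsilon\le1$, the numerator is at least $(1+2\pi^2)^{-3/2}$ and the denominator is $\epsilon^{-3}+O(1)$. Thus $\mu\ge c\epsilon^3$.

By Parseval's identity, for every finite $\mathcal Y\subset\mathbb Z^2$ the symmetric matrix $K_{\mathcal Y}=[\kappa(y-x)]_{x,y\in\mathcal Y}$ has its eigenvalues in $[\mu,1]$. The same holds for the Toeplitz matrices $T_a,T_b$, of sizes $a,b$, built from the marginal of $\kappa$, whose Fourier series is $\hat\kappa(\cdot,0)$.

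*The spectrum.* View functions $f$ on $\mathcal X$ as column vectors, so that $(Af)(x)=\sum_z\kappa(z)f(\Pi(x+z))$. On $\mathcal X'=\{0,\dots,a-1\}\times\{0,\dots,b-1\}$ define

$$Df(i,j)=f(i+1,j+1)-f(i+1,j)-f(i,j+1)+f(i,j).$$

The same mixed difference of $f\circ\Pi$ equals $Df$ on $\mathcal X'$ and vanishes elsewhere on $\mathbb Z^2$. Differences commute with convolution, so

$$DAf=K_{\mathcal X'}Df .$$

The map $D$ is onto, and its kernel consists of the functions $c_0+f_1(x_1)+f_2(x_2)$ with $f_1(0)=f_2(0)=0$. By the same argument in one dimension, $A$ acts on the first differences of $f_1$ and $f_2$ as $T_a$ and $T_b$. It also fixes the constants. Hence $A$ is similar to a block triangular matrix with diagonal blocks $1,T_a,T_b,K_{\mathcal X'}$.

*The inverse.* Suppose $|Af|_\infty\le1$, and put $f_0(x)=\sum_{y_1<x_1,\,y_2<x_2}Df(y)$. The $\ell_2$ norm of $Df$ is at most $4\sqrt{ab}/\mu$, so $|f_0|_\infty\le4k/\mu$.

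Since $Df_0=Df$, we can write $f-f_0=c_0+f_1+f_2$. Put $E=|A(f-f_0)|_\infty\le5k/\mu$. Using $T_a$ and $T_b$ in the same way gives $|f_1|_\infty\le2aE/\mu$ and $|f_2|_\infty\le2bE/\mu$. Also $|c_0|\le E+|f_1|_\infty+|f_2|_\infty$. Thus $|f-f_0|_\infty\le5kE/\mu$, and $|f|_\infty\le29k^2/\mu^2$. ∎

**Proof of Corollary 1.** Pinsker's inequality and the definition of the MLE give

$$\|\hat\theta A-\theta A\|\le\sqrt{2D_{KL}(q\,\|\,\theta A)}+\|q-\theta A\|\le3\sqrt{\chi^2(q\,\|\,\theta A)} . \tag{2}$$

The expectation of the $\chi^2$ divergence is $(k-1)/n$. Multiplying by $\|A^{-1}\|/2$ gives the bound.

If every cell has been reported, then $D_{KL}(q\,\|\,\cdot)$ is strictly convex. Since $A$ is invertible, the MLE is unique. ∎

**Proof of Proposition 1.** Let $q'$ be the restriction of the empirical distribution to $\mathcal X$. Its mean is $\theta K_{\mathcal X}$, and the variances of its entries sum to at most $1/n$. Hence $\mathbf E\|q'K_{\mathcal X}^{-1}-\theta\|\le\sqrt{k/n}/\mu$. Passing to an $\ell_1$-nearest distribution at most doubles this error. ∎

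### C. Singular domains

**Proof of Lemma 2.** For part 3, rescale so that the domain is $P_5$ and $\nu$ gives mass $a^{-2}$ to each point of $a^{-1}\mathbb Z^2$. The following argument applies to this measure and to the Lebesgue measure.

*Expansion.* Write $z=r\zeta$ with $\zeta=(\cos\varphi,\sin\varphi)$. For $|x|<6$, $r\ge12$ and $\epsilon\le1$,

$$e^{-\epsilon|z-x|}=e^{-\epsilon r}\Big[1+\epsilon\,\zeta\cdot x+\frac{\epsilon^2}2(\zeta\cdot x)^2-\frac{\epsilon}{2r}\big(|x|^2-(\zeta\cdot x)^2\big)+O\Big(\epsilon^3+\frac{\epsilon^2}r+\frac\epsilon{r^2}\Big)\Big].$$

For $r<12$, the left side is $1+O(\epsilon)$. Integrating, we get, as $\epsilon\to0$,

$$F_y(x)=c_y+b_y\cdot x+Q_y(x)+O(\epsilon\log(1/\epsilon)),$$

where $Q_y$ is a quadratic form.

Let $\Theta_y$ be the arc of angles for which $y$ is the unique maximizer of $\zeta\cdot x$ on $P_t$. These five arcs are nonempty and occur in the cyclic order of the vertices. The function $\chi_y(z/\epsilon)$ converges to the indicator of the cone over $\Theta_y$, locally uniformly away from the boundary rays. Substituting $z/\epsilon$ for $z$ therefore gives

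$$\epsilon^2c_y\to\int_{\Theta_y}d\varphi,\qquad \epsilon b_y\to\int_{\Theta_y}\zeta\,d\varphi,$$

$$Q_y(x)\to\frac12\int_{\Theta_y}\big(2(\zeta\cdot x)^2-|x|^2\big)d\varphi=\frac12\int_{\Theta_y}\big((x_1^2-x_2^2)\cos2\varphi+2x_1x_2\sin2\varphi\big)d\varphi .$$

In the lattice case these are limits of Riemann sums. The factor $1/r$ causes no difficulty, since the region $r\le\delta/\epsilon$ contributes $O(\delta)$ to $Q_y$. In the Laplace case, dominated convergence gives the same limits when $t$ varies along a convergent sequence.

*Row operations.* Let $J$ be the matrix whose rows are the functionals

$$\begin{aligned}
J_1F&=F(0,0),\\
J_2F&=\tfrac16\big(F(3,1)-F(-3,1)\big),\\
J_3F&=\tfrac12\big(F(3,1)+F(-3,1)\big)-F(0,0),\\
J_4F&=\tfrac12\big(F(t,2)+F(-t,2)\big)-F(3,1)-F(-3,1)+F(0,0),\\
J_5F&=\tfrac1{2t}\big(F(t,2)-F(-t,2)\big)-J_2F .
\end{aligned}$$

With the points ordered as in the definition of $P_t$, we have $\det J=-1/(12t)$.

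On affine functions, $J_1,J_2,J_3$ return the three coefficients, while $J_4,J_5$ vanish. On the pair $(x_1^2-x_2^2,\ 2x_1x_2)$, the functional $J_4$ takes the values $(t^2-20,\,0)$ and $J_5$ takes the values $(0,\,2)$. Hence

$$\operatorname{diag}(\epsilon^2,\epsilon,\epsilon,1,1)\;J\;[F_y(x)]_{x,y}\ \longrightarrow\ \operatorname{diag}\Big(1,1,1,\frac{t^2-20}2,1\Big)\,\Phi, \tag{3}$$

where column $y$ of $\Phi$ is the integral over $\Theta_y$ of $(1,\cos\varphi,\sin\varphi,\cos2\varphi,\sin2\varphi)^T$.

By multilinearity and the trigonometric Vandermonde formula,

$$\det\Phi=2^8\int_{\Theta_1\times\dots\times\Theta_5}\ \prod_{i<j}\sin\frac{\varphi_j-\varphi_i}2\ d\varphi_1\cdots d\varphi_5>0,$$

where the arcs are represented in increasing order within an interval of length $2\pi$.

Since $\det J<0$, taking determinants in (3) proves parts 1 and 3. The limit in (3) has rank at least $4$ for every $t$, so compactness of $[4,5]$ proves part 2. ∎

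**Proof of Theorem 2.** For both mechanisms on $P_5$, the determinant is negative for small $\epsilon$ and positive for large $\epsilon$. It therefore vanishes in between. For Laplace noise, dilating the domain moves this zero to any prescribed $\epsilon$.

Let $v$ be a nonzero left null vector. Its positive and negative parts, after normalization, are distributions with disjoint supports and equal output laws. Lemma 1(3) gives $\mathcal R_n\ge1/2$.

Now let $\theta$ have full support. By (2), which does not use invertibility, $\hat\theta A\to\theta A$ almost surely. The restriction of $A$ to the vectors of sum one is open onto its image. So for all large $n$ we have $\hat\theta A=\theta'A$ for some fully supported distribution $\theta'$. Then $\theta'+sv$ is an MLE for every sufficiently small $s$. Every output has positive probability, so all five are eventually reported. ∎

**Proof of Theorem 3.** Call $\epsilon$ *regular* if $A_{\mathcal Y}(\epsilon)$ is invertible for every domain $\mathcal Y\subset\mathbb Z^2$. All but countably many values are regular.

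*Decoupling.* Suppose $\mathcal Y$ is partitioned into parts at mutual distance at least $R$. By (1), $A_{\mathcal Y}$ differs from the direct sum of the matrices of the parts by at most $\eta_R=2\Pr(|\xi|\ge R/2)$ in norm.

For regular $\epsilon$, we claim that $C_M=\sup_{|\mathcal Y|\le M}\|A_{\mathcal Y}^{-1}\|$ is finite. We have $C_1=1$. Inductively, choose $R$ with $\eta_RC_{M-1}\le1/2$. A set that splits into two parts at distance at least $R$ has inverse of norm at most $2C_{M-1}$. The other sets have diameter at most $MR$, and there are finitely many of them up to translation. This proves the claim.

If all parts have at most $M$ cells and $\eta_RC_M<1$, then the segment from $A_{\mathcal Y}$ to the direct sum consists of invertible matrices. In that case the sign of $\det A_{\mathcal Y}$ is the product of the signs for the parts.

*Parameters.* Fix $\ell$. Choose successively integer dilates $S_j$ of $P_5$ and regular values $\epsilon_j$, for $j\le\ell$, such that

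$$\det A_{S_j}(\epsilon_i)>0\quad(i<j),\qquad \det A_{S_j}(\epsilon_j)<0 .$$

The first condition holds for a large enough dilate, and Lemma 2(3) then supplies $\epsilon_j$.

Choose $M\ge5$ with $\gamma(M+1)>2$, and then $R$ with $\eta_RC_M<1$ at every $\epsilon_j$. Join cells of $\mathcal X$ at distance less than $R$. The expected number of connected sets of $M+1$ cells is $O(m^{2-\gamma(M+1)})=o(1)$.

*Switches.* Pack the grid with $\Theta(m^2)$ disjoint square boxes of a large fixed side. In a model box, fix $2\ell$ distinct patterns, each at distance at least $R$ from the outside of the box. The two patterns of index $j$ are a translate of $S_j$ and a row of five consecutive cells. The row has positive determinant for every $\epsilon$, by Theorem 1.

Call a box a *$j$-switch* if its intersection with $\mathcal X$ is one of the two patterns of index $j$. The boxes are independent and $m^{2-5\gamma}\to\infty$, so with probability $1-o(1)$ there is a $j$-switch for every $j$.

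Condition on which boxes are switches of each index, and on $\mathcal X$ outside the first switch of each index. With probability $1-o(1)$, this outside set has only components of size at most $M$. The patterns in the $\ell$ chosen boxes are independent fair coins.

By decoupling, the sign of $\det A_{\mathcal X}(\epsilon_i)$ is reversed by coin $i$ and is unaffected by the coins $j>i$. Exactly one of the $2^\ell$ outcomes therefore makes all $\ell$ signs positive. For every other outcome, Lemma 1(1) yields a value of $\epsilon$ at which the matrix is singular. The probability in the theorem is thus at least $1-2^{-\ell}-o(1)$, and $\ell$ is arbitrary. ∎

### D. The exponential lower bound

**Proof of Lemma 3.** Put $d(t,\tau)=\det A_{P_t}(\tau)$, and take $\bar\epsilon$ from Lemma 2(2). Suppose that there is no $t$ for which $d(t,\cdot)$ takes both signs on $(0,\bar\epsilon)$. By Lemma 2(1), on this interval $d\ge0$ when $t^2<20$ and $d\le0$ when $t^2>20$. By continuity, $d(\sqrt{20},\cdot)$ vanishes on the whole interval, contradicting Lemma 1(1).

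So some $d(t,\cdot)$ takes both signs there. Being analytic, it changes sign at an isolated zero $\tau_*<\bar\epsilon$, where the rank is $4$.

Choose a vertex $x^+$ with $w_{x^+}\ne0$. On some open arc of directions $u$, it is the unique maximizer and a fixed vertex $x^-$ is the unique minimizer. Suppose $|h_+|=|h_-|$ throughout this arc. By analyticity, for one fixed sign,

$$w_{x^+}\sum_xv_x\,e^{u\cdot(\bar x-x)}=\pm\,w_{x^-}\sum_xv_x\,e^{u\cdot(x-\bar x)} \tag{4}$$

on the arc.

For finitely many distinct $y\in\mathbb R^2$, the functions $u\mapsto e^{u\cdot y}$ are linearly independent on any arc. To see this, rotate so that the first coordinates $y_1$ are distinct, and continue analytically to $u=(\cosh s,\,i\sinh s)$. As $s\to\infty$, the term with the largest $y_1$ dominates.

It follows from (4) that the support of $v$ is symmetric about $\bar x$. By Lemma 1(2) this support has at least four points, so it contains two different pairs with the same sum. But the ten sums of pairs in $P_t$ are

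$$(\pm3,1),\quad(\pm t,2),\quad(0,2),\quad(\pm3\pm t,3),\quad(0,4),$$

and they are distinct. Hence $|h_+|\ne|h_-|$ for some $u$. Replacing $u$ by $-u$ exchanges $h_+$ and $h_-$, so we can arrange $|h_-|>|h_+|$. ∎

**Proof of Lemma 4.** We have $\Pr(|\xi|>r)=(1+r)e^{-r}$. The coordinate $\xi_1$ has density $|r|K_1(|r|)/\pi$, where $K_1$ is the modified Bessel function. Hence

$$\Pr(\xi_1>r)\sim\sqrt{r/(2\pi)}\;e^{-r}\qquad(r\to\infty). \tag{5}$$

By (1), a report in island $j$ from an input in island $i$ requires $|\xi|\ge|i-j|L/2-O(1)$. The sum over $|i-j|\ge2$ is therefore $O(Le^{-L})=o(p)$.

Translate so that the input $x$ lies in $\tau P_t$, and keep the names $x^\pm,\bar x$ for the corresponding points of this island. Put $z=x+\xi$. Fix a small $\delta>0$ and discard the event $|\xi|>(1+\delta)L/2$, which has probability $o(p)$.

Suppose $z$ is at least as close to some point of the next island as to some point of the input's island. Then $|z|$ and $|z-Lu|$ are both at most $(1+\delta)L/2+O(1)$. By the parallelogram law, $|z-Lu/2|=O(\sqrt\delta L)$ for large $L$. So $z$ is seen from the two islands in directions close to $u$ and $-u$. If $\delta$ is small enough and $L$ is large, the nearest points to $z$ in these islands are $x^+$ and $x^-+Lu$, and all other islands are farther away.

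Let $H$ be the half-plane of points closer to $x^-+Lu$ than to $x^+$. The supposition above holds whenever $z\in H$, and whenever the report is in the next island. Outside the discarded event, these two events therefore coincide almost surely. When they occur, the report is $x^-+Lu$, whereas an isolated island would have reported $x^+$.

The unit normal of $H$ is $u+O(1/L)$, and its inner product with $u$ is $1-O(1/L^2)$. The distance from $x$ to $H$ is thus $L/2-u\cdot(x-\bar x)+O(1/L)$. By (5) and isotropy, $\Pr(z\in H)=p\,g_x^++o(p)$.

The previous island is treated symmetrically. Whenever the report stays in the input's island, it equals the report of the isolated island. These facts give all the stated estimates. ∎

**Proof of Theorem 4.** We begin with the Laplace chain of Lemma 4.

*Step 1: change of basis.* Gaussian elimination on a nonsingular $4\times4$ minor of $B(\tau_*)$ gives invertible matrices $U(\tau),W(\tau)$, continuous near $\tau_*$, with

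$$UBW=\operatorname{diag}(1,1,1,1,s(\tau)).$$

The function $s$ changes sign at $\tau_*$. In Lemma 3, take $v$ to be the last row of $U(\tau_*)$ and $w$ the last column of $W(\tau_*)$.

Since $p\to0$, for large $L$ we can choose $\tau=\tau_L\to\tau_*$ such that

$$s(\tau_L)=p\,\big[(vg^+)w_{x^+}+(vg^-)w_{x^-}\big]. \tag{6}$$

Let $A'$ be the matrix with blocks

$$A'_{ij}=U\,A_{ij}\,W\operatorname{diag}(1,1,1,1,1/p).$$

Call the fifth coordinate of each block *weak*.

Fix $\lambda\in(1,2]$ with $\lambda^2|h_+|<|h_-|$. For a row vector with blocks $\alpha_j$, put $\|\alpha\|_\lambda=\sum_j\lambda^j\|\alpha_j\|$. The induced norm of a block matrix $M$ is at most $\max_i\sum_j\lambda^{j-i}\|M_{ij}\|$.

List the weak coordinates last. By Lemma 4, as $L\to\infty$, in this norm and uniformly in $N$,

$$A'=\begin{pmatrix}I&O(1)\\0&S\end{pmatrix}+o(1).$$

Here $S$ is tridiagonal with $S_{j,j\pm1}=h_\pm$. By (6), $S_{jj}=0$ for $1<j<N$. The entries $S_{11}$ and $S_{NN}$ are bounded.

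*Step 2: a uniformly invertible submatrix.* Delete the weak row of island $1$ and the weak column of island $N$. This gives square matrices $A^\circ$ and $S^\circ$, and removes both $S_{11}$ and $S_{NN}$. For $\alpha=(\alpha_2,\dots,\alpha_N)$, with the convention $\alpha_0=\alpha_1=0$,

$$(\alpha S^\circ)_j=h_-\alpha_{j+1}+h_+\alpha_{j-1}\qquad(1\le j<N).$$

Consequently

$$\|\alpha S^\circ\|_\lambda\ge\big(|h_-|/\lambda-\lambda|h_+|\big)\|\alpha\|_\lambda,$$

and the constant in parentheses is positive. The block triangular part of $A^\circ$ thus has an inverse bounded independently of $N$ and $L$. By a Neumann series, so does $A^\circ$ for large $L$.

Fix such an $L$ from now on. Both $\|A'\|_\lambda$ and $\|(A^\circ)^{-1}\|_\lambda$ are then bounded independently of $N$.

*Step 3: passing to the grid.* Rescale the geometric mechanism by $\epsilon$, so that its noise lives on $\epsilon\mathbb Z^2$ with weights proportional to $e^{-|z|}$. Round the five points of $\tau_LP_t$, and also the vector $Lu$, to $\epsilon\mathbb Z^2$. Form the chain of $N$ translates of the rounded island by multiples of the rounded vector. For small $\epsilon$, in the original units, this is a set of $5N$ cells of diameter $O(N/\epsilon)$.

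We claim that its matrix converges to that of the Laplace chain in $\|\cdot\|_\lambda$ as $\epsilon\to0$, uniformly in $N$. The rescaled noise converges in law to the Laplace noise, and it satisfies $\Pr(|\xi|>r)=O(e^{-r/2})$ uniformly for $\epsilon\le1$. By (1), the blocks are $O(e^{-|i-j|L/4})$. Since $L$ is large, the blocks far from the diagonal contribute uniformly little to the weighted norm.

It remains to show that the other blocks converge uniformly. Discard the event $|\xi|>r$, whose probability is uniformly small for large $r$. By (1), the report then depends only on the islands within a bounded number of steps of the input. Up to translation, these form one of finitely many patterns, whose number does not depend on $N$. For each pattern the report probabilities converge, because the limiting nearest-point regions have boundaries of measure zero. This proves the claim.

Apply the fixed change of basis of Step 1 to the geometric chain. Another Neumann series gives $\epsilon_0>0$ such that the two bounds at the end of Step 2 hold for all $\epsilon<\epsilon_0$ and all $N$.

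*Step 4: two nearly indistinguishable distributions.* The rest of the argument applies to either chain, with constants independent of $N$ and $\epsilon$.

Since $A^\circ$ has a bounded inverse, there is a row vector $\alpha$ with $\|\alpha\|_\lambda=O(1)$ whose weak coordinate on island $1$ equals $1$, and for which $\alpha A'$ vanishes outside the weak coordinate of island $N$. As $\|\alpha A'\|_\lambda=O(1)$, it follows that $\|\alpha A'\|=O(\lambda^{-N})$.

Put $\beta_j=\alpha_jU$. Undoing the fixed change of basis gives, for a constant $c>0$,

$$\|\beta\|\ge c,\qquad\|\beta A\|=O(\lambda^{-N}).$$

Since $A$ is stochastic, the entries of $\beta$ sum to $O(\lambda^{-N})$. So the masses of its positive and negative parts differ by $O(\lambda^{-N})$, and both exceed $c/3$ once $N$ exceeds an absolute constant. Normalizing these parts gives distributions $\theta,\theta'$ with disjoint supports and

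$$\mathrm{TV}(\theta A,\theta'A)=O(\lambda^{-N}).$$

Lemma 1(3) yields the bound, and enlarging $C$ covers the remaining values of $N$. For Laplace noise with arbitrary $\epsilon$, dilate the chain by $1/\epsilon$. ∎
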